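\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\title{A square function inequality for conditional medians \\ and the market information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the conditional medians of a real random variable, along any finite filtration which ends by revealing it, satisfy the upper Burkholder--Davis--Gundy inequality: their maximal displacement is bounded in $L^p$ by the square root of the sum of their squared revisions, up to a constant depending only on $p$. This holds for every $p>0$, including the range $p<1$ where it fails for martingales, and it extends to conditional quantiles. The proof relies on a deterministic strategy of bets on the direction of a price. For a general price process, the inequality contains one more term, which measures how well the sign of the return up to maturity can be predicted from the whole past. We deduce a lower bound on the market information which requires no stationarity. We also show that any nonconstant price whose mean square increments over a duration $h$ are $O(h^{2H})$, with $H>1/2$, offers with positive probability a bet whose chance of winning exceeds $1/2$ by an amount depending only on $H$.
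\end{abstract}

\section{Introduction}

In its weak form, the efficient market hypothesis says that the history of a price is of no help in forecasting it~\cite{Fama}. This idea has two common translations. In the first, no trade has a positive expected gain: the current price is the conditional mean of the future price, and prices are martingales. In the second, no bet on the direction of the price is won more than half of the time: the current price is a conditional median of the future price. Neither property implies the other, and signs can be predictable when means are not~\cite{CD}.

The first translation ties the size of price moves to their volatility. The variance of a martingale is the sum of the variances of its increments, which is the basis of the variance ratio test~\cite{LM} and of the reference value $1/2$ for the Hurst exponent~\cite{MvN}. More generally, the Burkholder--Davis--Gundy (BDG) inequality bounds the maximum of a martingale in $L^p$, for $p\geq1$, by its square function, which is known in finance as the realized volatility~\cite{Burkholder,BuG,Davis}.

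The second translation underlies the entropy-based indicators of Risso~\cite{Risso} and of Brouty and Garcin~\cite{BG}. The \emph{market information} of~\cite{BG} measures how far the conditional distribution of the sign of a future return is from a fair coin. One motivation given there is that the Hurst exponent is hard to interpret once one leaves the fractional Brownian motion, for example for models with non-Gaussian returns or with a time-varying or random exponent. The relation between the two indicators was later computed for two Gaussian models~\cite{BG2}. This leads to a general question. If a price moves much further than its realized volatility would allow for a martingale, must its direction be predictable?

This amounts to asking for a BDG inequality for conditional medians. Conditional medians and quantiles are known to satisfy L\'evy-type inequalities and convergence theorems~\cite{Tomkins,GM}, but they are not additive and they have no general tower property~\cite{dCCGZ}. Their increments are not orthogonal, so the usual proofs have no counterpart. Processes whose next increment has conditional median zero have also been studied~\cite{CoD,SW}. That one-step condition is of no use for our question, since it is compatible with a linear drift. To our knowledge, no square function inequality for conditional medians has been published.

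We prove such an inequality, for every $p>0$, with no stationarity, mixing, or moment assumption, and with only one maturity involved. A version with a remainder holds for every adapted price process and answers the question above positively. The information set in our results is the whole price history, which is richer than the past signs used in~\cite{BG,BG2}. The constants are large and we do not try to optimize them.

The proof is pathwise. Deriving a martingale inequality from a deterministic trading strategy is an established method~\cite{BS,RS}. The difficulty here is that the only available instruments are bets on the direction of the price. The obvious strategy is close to the stop-loss rule studied in~\cite{CJ} and, like it, loses a local time. Our main task is to replace this local time, at all price levels simultaneously, by the realized volatility.

Section~\ref{sec:marketinfo} defines the market information and states the inequality. Section~\ref{sec:path} constructs the strategy. Section~\ref{sec:appli} draws consequences for the variance ratio and the Hurst exponent and discusses optimality. Final remarks are in Section~\ref{sec:conclusion}, and the proofs are in the appendices.

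\section{Market information}\label{sec:marketinfo}

Let $X_0,\dots,X_n$ be real random variables adapted to a filtration $\F_0\subset\dots\subset\F_n$. We think of them as prices or log-prices, and of $n$ as a maturity. The returns, the maximal displacement, and the realized volatility are
$$r_t=X_t-X_{t-1},\qquad X^*=\max_{t\leq n}|X_t-X_0|,\qquad S=\Big(\sum_{t=1}^n r_t^2\Big)^{1/2}.$$
We write $\|Z\|_p=(\E|Z|^p)^{1/p}$ for all $p>0$, and $|A|$ for the length of an interval $A$. The letter $C$ denotes an absolute constant which may change from line to line. Subscripts indicate any other dependence.

For $t<n$, let $\pi_t=\proba(X_n>X_t|\F_t)$. The market information at date $t$, for the maturity $n$, is
$$I_t=\E\left[1+\pi_t\log_2\pi_t+(1-\pi_t)\log_2(1-\pi_t)\right].$$
This is the indicator of~\cite{BG}, with $\F_t$ as the prefix and $\indic_{\{X_n>X_t\}}$ as the suffix. A closely related quantity is the \emph{edge}
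$$\delta_t=\Big(2\max\big\{\proba(X_n>X_t|\F_t),\ \proba(X_n<X_t|\F_t)\big\}-1\Big)^+ .$$
When $\delta_t>0$, the better of the two directional bets is won with conditional probability $(1+\delta_t)/2$. The edge vanishes exactly when $X_t$ is a conditional median of $X_n$ given $\F_t$. In particular, $\delta_n=0$. Since $\delta_t\leq|2\pi_t-1|$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E[\delta_t^2]\leq 2\ln(2)\,I_t .
\end{equation}

Quantiles can be treated at no extra cost. For $\alpha\in(0,1)$, we set
$$\delta_t^\alpha=2\dist\Big(\alpha,\big[\proba(X_n<X_t|\F_t),\ \proba(X_n\leq X_t|\F_t)\big]\Big).$$
Thus $\delta_t^{1/2}=\delta_t$, and $\delta_t^\alpha=0$ means that $X_t$ is a conditional $\alpha$-quantile of $X_n$. Our main result is the following.

\begin{thm}\label{th:main}
Let $X_0,\dots,X_n$ be any adapted real process, $\alpha\in(0,1)$, and $R=S+\sum_{t=1}^n\delta_t^\alpha|r_t|$. For all $x\geq0$, $b>0$, and $N>0$,
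\begin{equation}\label{eq:tail}
\proba(X^*>x+Nb)\leq\frac{C_\alpha}{N}\,\proba(X^*>x)+C_\alpha\,\proba(R>b).
\end{equation}
For all $p\in(0,\infty)$,
\begin{equation}\label{eq:Lp}
\|X^*\|_p\leq C_{\alpha,p}\,\|R\|_p,
\end{equation}
where $C_{\alpha,p}\leq C_\alpha\,p$ for $p\geq1$. In particular, if each $X_t$ is a conditional median of $X_n$ given $\F_t$, then
\begin{equation}\label{eq:BDG}
\Big\|\max_{t\leq n}|X_t-X_0|\Big\|_p\leq C_p\,\Big\|\Big(\sum_{t=1}^n(X_t-X_{t-1})^2\Big)^{1/2}\Big\|_p .
\end{equation}
\end{thm}

Appendix~\ref{sec:proofmain} deduces this result from Theorem~\ref{th:path} below.

The constants do not depend on $n$, on the filtration, or on the choice of the medians when they are not unique. Inequality~\eqref{eq:BDG} holds in particular when the market information is zero at each date before the maturity.

The theorem also applies outside finance. Let $m_t$ be the successive conditional medians of a quantity $\xi$, starting from the trivial $\sigma$-field and ending with $m_n=\xi$. Then
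$$\operatorname{Var}(\xi)\leq C\sum_{t=1}^n\E\left[(m_t-m_{t-1})^2\right].$$
A forecaster who reports true medians therefore cannot always reach an uncertain outcome through a smooth sequence of small revisions, however the information is released.

\section{Pathwise perspective}\label{sec:path}

There is no probability on prices in this section. We first state a deterministic inequality, and then describe the construction behind it.

\subsection{A strategy of directional bets}

Consider a real sequence $x_0,x_1,\dots$, with $r_t=x_t-x_{t-1}$ and $S_n=(\sum_{t\leq n}r_t^2)^{1/2}$. Let $A_t$ be the closed interval between $x_{t-1}$ and $x_t$. A bet with stake $\theta_t\in\R$, placed at date $t$, pays $\theta_t\sgn(y-x_t)$ if the final price is $y$.

The simplest trend-following stakes are $\theta_t=r_t$. If $y$ is not one of the $x_t$, the discrete Tanaka formula reads
$$\sum_{t=1}^n r_t\sgn(y-x_t)=|y-x_0|-|y-x_n|-2\sum_{t=1}^n|y-x_{t-1}|\indic_{\{y\in A_t\}} .$$
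The last sum is a local time at $y$. For a path alternating between two values, it is of order $\sqrt n\,S_n$. Better stakes reduce this loss to the order of $S_n$, for every path and every $y$.

\begin{thm}\label{th:path}
There exist Borel functions $\theta_t=\theta_t(x_0,\dots,x_t)$, with $|\theta_t|\leq C|r_t|$, having the following property. For every real sequence $(x_t)$, every $n\geq0$, every $y\in\R$, and all $s_t\in[-1,1]$ such that $s_t(y-x_t)=|y-x_t|$,
\begin{equation}\label{eq:path}
\sum_{t=1}^n\theta_ts_t\geq|y-x_0|-|y-x_n|-CS_n
\end{equation}
and
\begin{equation}\label{eq:position}
\Big|\sum_{t=1}^n\theta_t-(x_n-x_0)\Big|\leq CS_n .
\end{equation}
\end{thm}

Appendix~\ref{sec:proofpath} derives this theorem from Proposition~\ref{pro:online} below.

Here $s_t=\sgn(y-x_t)$, except that ties may be settled arbitrarily. Taking $y=x_n$, we see that the bets make a profit on every path for which $|x_n-x_0|>CS_n$. The strategy uses no knowledge of the law of the price or of the maturity.

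\subsection{Allocation of the thresholds}

One can read the stakes $\theta_t=r_t$ as follows. Thresholds are spread on the price axis according to the Lebesgue measure, and each crossing of a threshold triggers a bet in the direction of the crossing. If the thresholds have a distribution $\lambda$ instead, step $t$ causes a loss of order at most $\lambda(A_t)$, and only for $y\in A_t$. We therefore move the thresholds away from the levels where losses accumulate. This has its own cost at $y$, equal at most to the mass moved across $y$. Since the steps can have any number of different scales, both costs must be controlled uniformly in the number of scales.

We work on $[0,1]$ and proceed in two stages. We first associate a distribution of thresholds with any probability measure $w$, which indicates the levels to be avoided. We then explain how $w$ is updated.

\subsubsection{Thresholds associated with a weight}

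The only \emph{window} of generation $0$ is $[0,1]$. Each window $J$ has three children $J'$: its closed left half, middle half, and right half. They receive the probabilities $\kappa(J,J')=1/4$, $1/2$, and $1/4$. A window of generation $k$ has length $2^{-k}$ and endpoints in $2^{-k-1}\mathbb Z$. Hence a point belongs to at most three windows of a given generation, and is interior to at most two. Let
$$f_J(y)=4|J|^{-2}\dist(y,\R\setminus J)$$
be the triangular probability density on $J$. Comparing values at the quarter points of $J$ gives the classical refinement equation
\begin{equation}\label{eq:refine}
f_J=\sum_{J'}\kappa(J,J')f_{J'} .
\end{equation}

For a probability measure $w$ on $[0,1]$, we define
$$h_w(J)=\Big(3-\int f_J\,dw\Big)^+,\qquad \bar h_w(J)=\sum_{J'}\kappa(J,J')h_w(J'),$$
and $\kappa_w(J,J')=\kappa(J,J')h_w(J')/\bar h_w(J)$. If $\bar h_w(J)=0$, we take $\kappa_w(J,\cdot)=\kappa(J,\cdot)$. This is a variant of Doob's $h$-transform, which avoids the windows where $w$ is dense. The Markov chain $J_0=[0,1]\supset J_1\supset\cdots$ with transitions $\kappa_w$ shrinks to a random point. We call $\lambda_w$ the law of this point, and $G_w$ its distribution function.

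\begin{pro}\label{pro:static}
The measure $\lambda_w$ has a density bounded by $6$. For every interval $B\subset[0,1]$,
\begin{equation}\label{eq:product}
\lambda_w(B)\,w(B)\leq576\,|B|^2 .
\end{equation}
For any two probability measures $w,\tilde w$ on $[0,1]$ and any $y\in\R$,
\begin{equation}\label{eq:stable}
|G_w(y)-G_{\tilde w}(y)|\leq2\sum_{J\ni y}|J|\sum_{J'}|h_w(J')-h_{\tilde w}(J')|,
\end{equation}
where $J$ ranges over the windows of all generations and $J'$ over the children of $J$.
\end{pro}

We prove this proposition in Appendix~\ref{sec:proofstatic}.

\subsubsection{Update of the weight}

The weight is obtained by exponential weighting on a tree, with a learning rate which depends on the depth. This device comes from chaining algorithms in online learning~\cite{GG}. Multiscale weights on trees also serve to control movement costs in~\cite{BCLL}.

A \emph{cell} of depth $i\geq0$ is an interval $[j2^{-i},(j+1)2^{-i}]\subset[0,1]$, with $j$ an integer. Each cell $v$ carries a charge $\ell(v)\geq0$, and only finitely many charges are nonzero. We set $\Phi(v)=0$ if no cell contained in $v$ is charged. For a cell $v$ of depth $i$ with halves $v_1,v_2$, we set recursively
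\begin{equation}\label{eq:Phi}
\Phi(v)=\ell(v)+\frac1{\eta_i}\ln\frac{e^{\eta_i\Phi(v_1)}+e^{\eta_i\Phi(v_2)}}2,\qquad\eta_i=(i+1)^2 .
\end{equation}
The weight $w$ is the probability measure, with a positive step density, given by
\begin{equation}\label{eq:w}
\frac{w(v_j)}{w(v)}=\frac{e^{\eta_i\Phi(v_j)}}{e^{\eta_i\Phi(v_1)}+e^{\eta_i\Phi(v_2)}},\qquad j=1,2 .
\end{equation}

Suppose now that closed intervals $A_1,A_2,\dots\subset[0,1]$, possibly empty, arrive one at a time. All charges are initially zero. We write $w_t$ for the weight after step $t$, and we put $\lambda_t=\lambda_{w_t}$ and $G_t=G_{w_t}$. If $|A_t|=0$, step $t$ changes nothing. Otherwise, let $d$ be such that $2^{-d-1}<|A_t|\leq2^{-d}$. We then add $\lambda_{t-1}(A_t)$ to the charge of each cell of depth $d$ which meets $A_t$.

\begin{pro}\label{pro:online}
For all $y\in\R$ and $t\geq1$, we have $|G_t(y)-G_{t-1}(y)|\leq C|A_t|$. Moreover, for all $n$,
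\begin{equation}\label{eq:online}
\sum_{t=1}^n\lambda_{t-1}(A_t)\indic_{\{y\in A_t\}}+\sum_{t=1}^n|G_t(y)-G_{t-1}(y)|\leq C\Big(1+\sum_{t=1}^n|A_t|^2\Big).
\end{equation}
\end{pro}

We prove this proposition in Appendix~\ref{sec:proofonline}.

The choice of $\eta_i$ balances two requirements. The series $\sum1/\eta_i$ converges, so that $\Phi([0,1])$ controls the largest loss. The rates grow only polynomially, so that the fast adjustments made deep in the tree, which move thresholds over exponentially small distances, have a summable cost.

\section{Consequences for market efficiency}\label{sec:appli}

We now apply Theorem~\ref{th:main}, always with $\alpha=1/2$.

\subsection{Variance ratio and Hurst exponent}

The first consequence is that a large variance ratio forces the direction of the price to be predictable.

\begin{thm}\label{th:ratio}
Let $X_0,\dots,X_n$ be adapted, with $V=\sum_{t=1}^n\E[r_t^2]\in(0,\infty)$. Then
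\begin{equation}\label{eq:info}
\frac{(\E X^*)^2}{V}\leq C\Big(1+\sum_{t=1}^{n-1}I_t\Big).
\end{equation}
If $\delta_t\leq\varepsilon$ almost surely for all $t$, then
\begin{equation}\label{eq:VR}
\frac{\E[(X^*)^2]}{V}\leq C\left(1+n\varepsilon^2\right).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{sec:proofratio}.

For example, if $\E[r_t^2]\leq1$ and $\E|X_n-X_0|\geq n^H$, then $\sum_tI_t\geq n^{2H-1}/C-1$.

We now let the maturity vary, and we write $\delta(s,t)$ and $I(s,t)$ for the edge and the market information at date $s$ for the maturity $t>s$.

\begin{thm}\label{th:hurst}
Let $(X_t)_{t\in[0,1]}$ be adapted to a filtration, with $\proba(X_t\neq X_0)>0$ for some $t$.
\begin{enumerate}
\item[(i)] Suppose that $X$ has continuous paths and that its realized volatility tends to zero in probability along some deterministic partitions of $[0,1]$ with mesh tending to zero. Then $\proba(\delta(s,1)>0)>0$, and thus $I(s,1)>0$, for some $s<1$.
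\item[(ii)] For each $H\in(1/2,1]$, there is $\varepsilon_H>0$, depending only on $H$, with the following property. If $\E[(X_t-X_s)^2]\leq K|t-s|^{2H}$ for some $K<\infty$ and all $s,t$, then $\proba(\delta(s,t)>\varepsilon_H)>0$ for some $s<t$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{sec:proofhurst}.

Part (i) covers every nonconstant model whose paths are H\"older continuous of some order larger than $1/2$. This order may be random, and no moment is needed. Part (ii) can be applied on any subinterval where the price moves. Arbitrage through frequent trading is well known for the fractional Brownian motion~\cite{Rogers}. The conclusion here is of another kind: a single bet on the direction of the price is won more than half of the time.

When the edge vanishes for all maturities, other classical martingale results follow, namely the $L^2$ convergence theorem and Azuma's inequality~\cite{Azuma}.

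\begin{pro}\label{pro:azuma}
Let $(X_t)_{t\in\mathbb N}$ be adapted, with $\delta(s,t)=0$ almost surely for all $s<t$. If $\sum_t\E[r_t^2]<\infty$, then $X_t-X_0$ converges almost surely and in $L^2$. If $|r_t|\leq1$ for all $t$, then, for all $n\geq1$ and $x>0$,
$$\proba\Big(\max_{t\leq n}|X_t-X_0|\geq x\Big)\leq C\exp\Big(-\frac{x^2}{Cn}\Big).$$
\end{pro}

The proof is in Appendix~\ref{sec:proofazuma}.

\subsection{Optimality}

The following examples delimit these results. Each uses the natural filtration and $X_0=0$.

\emph{The order $p$ of the constant is optimal.} Let $p\geq1$, $N=\lceil p\rceil$, and $n=N^2$. The price rises by $1/N$ at each date, except that a fair coin is tossed at each date $jN$, $j\geq1$. On heads, the price rises as usual. On tails, it falls back to $j-1$ and stays there. Each $X_t$ is a conditional median of $X_n$, and $S^2\leq2$. However, $\|X_n\|_p\geq N2^{-N/p}\geq p/4$.

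\emph{The range $p<1$ distinguishes medians from means.} Take independent returns, equal to $1/n$ with probability $1-n^{-2}$ and to $1/n-n$ otherwise. This price is a martingale, and $\proba(X^*\geq1)\geq1-1/n$. For $p<1$, we have $\E[S^p]\leq n^{-p/2}+n^{p-1}\to0$.

\emph{There is no reverse inequality.} Let $X_t=\arctan(\sum_{u=1}^t3^u\epsilon_u)$, with independent fair signs $\epsilon_u$. For $s<t$, we have $\sgn(X_t-X_s)=\epsilon_t$, so that $I(s,t)=0$. The price is bounded, but $\epsilon_tX_t>1$ for $t\geq1$, so that $\E[S^2]\geq2(n-1)$. In this generality, a small variance ratio does not imply predictability.

\emph{The bets must extend to the maturity.} If the returns are independent and uniform on $\{-1,2\}$, then $I(t,t+1)=0$ for all $t$, whereas $\E X_n=n/2$ and $S\leq2\sqrt n$.

\emph{Inequality~\eqref{eq:info} is sharp up to the constant.} Fix $1\leq k\leq n$. Let the first $k$ returns equal $1$, and let the others be independent centred Gaussian variables of variance $1/n$. Then $(\E X^*)^2/V\geq k/2$ and $1+\sum_{t=1}^{n-1}I_t\leq k$.

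\section{Conclusion}\label{sec:conclusion}

A price whose direction up to a given maturity cannot be predicted from its past satisfies the same upper bound in terms of realized volatility as a martingale, although it need not be one. This gives a model-free meaning, in terms of winning bets, to a large variance ratio and to a Hurst exponent above $1/2$. Our constants are too large to calibrate a statistical test, and the best constant in~\eqref{eq:BDG} is unknown even for $p=2$. Two other open questions are the order of the best $\varepsilon_H$ when $H$ approaches $1/2$, and what remains of Theorem~\ref{th:hurst} when the forecaster observes only past signs.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

\begin{proof}
After subtracting $X_0$, we may assume that $X_0=0$. Let $M=\max_tX_t$ and $\beta=1-2\alpha$. We define
$$s_t=\sgn(X_n-X_t)+\gamma_t\indic_{\{X_n=X_t\}},$$
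where $\sgn0=0$ and $\gamma_t\in[-1,1]$ is $\F_t$-measurable. As $\gamma_t$ varies, $\E[s_t|\F_t]$ covers the interval from $1-2\proba(X_n\leq X_t|\F_t)$ to $1-2\proba(X_n<X_t|\F_t)$. We can therefore choose $\gamma_t$ such that
\begin{equation}\label{eq:select}
\big|\E[s_t|\F_t]-\beta\big|=\delta_t^\alpha .
\end{equation}

\emph{The final value.} Fix $x\geq0$ and $b,N>0$, and put $x'=x+Nb$. Let
$$R_t=\Big(\sum_{u\leq t}r_u^2\Big)^{1/2}+\sum_{u\leq t}\delta_u^\alpha|r_u|,\qquad\nu=\max\{t\leq n:R_t\leq b\}.$$
Then $\{t\leq\nu\}=\{R_t\leq b\}\in\F_t$. Let $Y_t=\min\{(X_t-x)^+,Nb\}$. We have $Y_0=0$, $|Y_t-Y_{t-1}|\leq|r_t|\indic_{\{M>x\}}$, and $s_t(Y_n-Y_t)=|Y_n-Y_t|$.

Let $\theta_t$ be the stakes of Theorem~\ref{th:path} for the path $Y$. They are bounded and adapted. By~\eqref{eq:select}, the variable $\Gamma=\sum_{t\leq\nu}\theta_t(s_t-\beta)$ satisfies
$$\E\Gamma\leq\E\sum_{t\leq\nu}|\theta_t|\delta_t^\alpha\leq Cb\,\proba(M>x).$$
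On the other hand, \eqref{eq:path} and~\eqref{eq:position}, applied at date $\nu$ with $y=Y_n$, give
$$\Gamma\geq Y_n-|Y_n-Y_\nu|-\beta Y_\nu-Cb\,\indic_{\{M>x\}} .$$
If $R\leq b$, then $\nu=n$ and the first three terms on the right add up to $2\alpha Y_n$. Otherwise, their sum is at least $-2Nb$. Taking expectations, we get
$$2\alpha Nb\,\proba(X_n\geq x',R\leq b)\leq Cb\,\proba(M>x)+2Nb\,\proba(R>b),$$
and thus
\begin{equation}\label{eq:final}
\proba(X_n\geq x')\leq\frac C{\alpha N}\proba(M>x)+\Big(1+\frac1\alpha\Big)\proba(R>b).
\end{equation}

\emph{The maximum.} We adapt the argument of L\'evy's inequality. Let $\tau$ be the first date at which $X_t\geq x'$ and $\delta_t^\alpha\leq1-\alpha$, with $\tau=\infty$ if there is none. On $\{\tau=t\}$, we have $\proba(X_n<X_t|\F_t)\leq\alpha+\delta_t^\alpha/2\leq(1+\alpha)/2$. Hence
$$\proba(\tau\leq n)\leq\frac2{1-\alpha}\proba(X_n\geq x').$$
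On $\{\tau=\infty\}$, we have $M-x'\leq\sum_t|r_t|\indic_{\{X_t\geq x'\}}\leq R/(1-\alpha)$. Together with~\eqref{eq:final}, this gives
$$\proba\Big(M>x+Nb+\frac b{1-\alpha}\Big)\leq\frac{C_\alpha}N\proba(M>x)+C_\alpha\proba(R>b).$$
The process $-X$, with the level $1-\alpha$, has the same variable $R$. Let $N_0=2/\min(\alpha,1-\alpha)$. For $N\geq N_0$, we obtain~\eqref{eq:tail} by adding the bounds for $X$ and $-X$, with $N/2$ in place of $N$. For $N<N_0$, inequality~\eqref{eq:tail} is trivial once $C_\alpha\geq N_0$.

\emph{The moments.} We conclude by the good-$\lambda$ method of~\cite{BuG}. In~\eqref{eq:tail}, we take $N=4C_\alpha$ and $b=\rho x/N$, with $\rho=2^{1/p}-1$. Multiplying by $px^{p-1}$ and integrating over $x\in(0,a)$, we find
$$\frac12\E[\min(X^*,a)^p]\leq\frac14\E[\min(X^*,a)^p]+C_\alpha(N/\rho)^p\,\E[R^p].$$
We rearrange and let $a\to\infty$, which gives $\|X^*\|_p\leq(4C_\alpha)^{1+1/p}\rho^{-1}\|R\|_p$. Since $\rho\geq\ln(2)/p$, this proves~\eqref{eq:Lp} with the stated dependence on $p$.
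\end{proof}

\section{Proof of Theorem~\ref{th:path}}\label{sec:proofpath}

\begin{proof}
\emph{Unit volatility.} We first construct stakes which satisfy~\eqref{eq:path} and~\eqref{eq:position}, with $C$ in place of $CS_n$, as long as $S_n\leq1$.

For each $j\in\mathbb Z$, we apply Proposition~\ref{pro:online} to the intervals $A_t^j=(A_t-j)\cap[0,1]$. This yields measures $\lambda_t^j$, with distribution functions $G_t^j$. We define $g_t(y)=j+G_t^j(y-j)$ for $y\in[j,j+1]$. The function $g_t$ is nondecreasing and $6$-Lipschitz on $\R$, and $|g_t(y)-y|\leq1$. The stakes are
$$\theta_t=g_t(x_t)-g_{t-1}(x_{t-1}).$$
They are Borel functions of $x_0,\dots,x_t$. The first assertion of Proposition~\ref{pro:online} gives $|\theta_t|\leq C|r_t|$. By telescoping, $|\sum_{t\leq n}\theta_t-(x_n-x_0)|\leq2$.

Fix $y$ and put $z_t=g_t(y)-g_t(x_t)$. Then $z_ts_t=|z_t|$ and
$$\theta_t=z_{t-1}-z_t+g_t(y)-g_{t-1}(y).$$
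If $y\notin A_t$, then $z_{t-1}s_t=|z_{t-1}|$. If $y\in A_t$, then $|z_{t-1}|\leq\sum_j\lambda_{t-1}^j(A_t^j)$. In both cases,
\begin{equation}\label{eq:onestep}
\theta_ts_t\geq|z_{t-1}|-|z_t|-|g_t(y)-g_{t-1}(y)|-2\indic_{\{y\in A_t\}}\sum_j\lambda_{t-1}^j(A_t^j).
\end{equation}
Since $|A_t|\leq1$, only the intervals $[j,j+1]$ within distance $1$ of $y$ contribute to the last term. There are at most four of them. If $y\in A_t$ and $A_t^j$ is nonempty, then $A_t^j$ contains the projection of $y-j$ on $[0,1]$, a point which does not depend on $t$. By~\eqref{eq:online}, the last two terms of~\eqref{eq:onestep} thus contribute at least $-C$ to the sum over $t$. Therefore
$$\sum_{t=1}^n\theta_ts_t\geq|z_0|-|z_n|-C\geq|y-x_0|-|y-x_n|-C .$$

\emph{General case.} As long as $S_t=0$, the path is constant and we take $\theta_t=0$. Afterwards, let $b_t=2^{\lceil\log_2S_t\rceil}$. A \emph{phase} is a maximal run of dates on which $b_t$ keeps the same value $b$. At the first date $\tau$ of a phase, we take $\theta_\tau=0$. At its later dates, we use $b$ times the stakes constructed above for the path $(x_t/b)_{t\geq\tau}$. This rule depends only on the past.

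Let $\tau'$ be the last date of the phase which does not exceed $n$. We have $|r_\tau|\leq b$ and $\sum_{\tau<t\leq\tau'}r_t^2\leq b^2$. Hence
$$\sum_{t=\tau}^{\tau'}\theta_ts_t\geq|y-x_{\tau-1}|-|y-x_{\tau'}|-Cb,\qquad\Big|\sum_{t=\tau}^{\tau'}(\theta_t-r_t)\Big|\leq3b .$$
The values of $b$ for the different phases are distinct powers of $2$, whose sum is at most $2b_n\leq4S_n$. Adding over the phases proves the theorem.
\end{proof}

\section{Proof of Proposition~\ref{pro:static}}\label{sec:proofstatic}

\begin{proof}
Let $Q$ and $Q_w$ be the laws of the chain $(J_k)$ with transitions $\kappa$ and $\kappa_w$, and let $a$ be the limit point. The measures $f_{J_l}(y)dy$ converge weakly to the Dirac mass at $a$. Iterating~\eqref{eq:refine}, we deduce that, under $Q$ and given $J_k=J$, the point $a$ has density $f_J$. We also have $\sum_JQ(J_k=J)f_J=f_{[0,1]}\leq2$. Evaluating this at the centre of $J$ gives $Q(J_k=J)\leq|J|$.

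\emph{The density.} We have $h_w([0,1])\geq1$ and $h_w\leq3$. By~\eqref{eq:refine} and Jensen's inequality, $\bar h_w\geq h_w$, so that $h_w(J)\kappa_w(J,J')\leq\kappa(J,J')h_w(J')$. By induction on $k$, each finite trajectory satisfies
$$Q_w(J_0,\dots,J_k)\leq h_w(J_k)\,Q(J_0,\dots,J_k).$$
It follows that
\begin{equation}\label{eq:domination}
Q_w\leq3Q,\qquad Q_w(J_k=J)\leq|J|\,h_w(J).
\end{equation}
In particular, $\lambda_w$ has a density bounded by $6$. Moreover, $Q_w$-almost surely, the chain never visits a window where $h_w$ vanishes.

\emph{Inequality~\eqref{eq:product}.} We may assume that $|B|>0$ and $m=w(B)>0$. Let $j\geq0$ be the integer such that $6\leq2^jm<12$, and put $e_k=\dist(a,\R\setminus J_k)$. If $e_k<|J_k|/4$, the only child of $J_k$ containing $a$ is the outer half on the side of $a$, and then $e_{k+1}=e_k$.

Suppose that $a\in B$ and $e_j\geq2|B|$. By the previous remark, there is a first $k\geq j$ such that $e_k\geq|J_k|/4$, and it satisfies $e_k=e_j$. Every point of $B$ is then at distance at least $e_k/2\geq|J_k|/8$ from the complement of $J_k$. Thus $f_{J_k}\geq2^{k-1}$ on $B$, so that $\int f_{J_k}dw\geq2^{j-1}m\geq3$ and $h_w(J_k)=0$. This event is $Q_w$-negligible. Consequently,
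$$\lambda_w(B)\leq3\,Q(a\in B,\ e_j<2|B|).$$
For a window $J$ of generation $j$, the density $f_J$ is at most $8\cdot4^j|B|$ within distance $2|B|$ of the endpoints. Each point is interior to at most two such windows, and each window has probability at most $2^{-j}$. Therefore
$$\lambda_w(B)\leq3\cdot2\cdot2^{-j}\cdot8\cdot4^j|B|^2=48\cdot2^j|B|^2\leq576\,|B|^2/m .$$

\emph{Inequality~\eqref{eq:stable}.} Let $G^{(k)}$ be the distribution function of $a$ when the chain uses $\kappa_w$ for its first $k$ transitions and $\kappa_{\tilde w}$ afterwards. Then $G^{(0)}=G_{\tilde w}$. If $y\notin J_k$, the window $J_k$ determines whether $a\leq y$. Hence $|G^{(k)}(y)-G_w(y)|\leq Q_w(y\in J_k)\leq9\cdot2^{-k}$, and
$$|G^{(k+1)}(y)-G^{(k)}(y)|\leq\sum_{J\ni y}Q_w(J_k=J)\sum_{J'}|\kappa_w(J,J')-\kappa_{\tilde w}(J,J')| .$$
The identity $\bar h_w(J)\kappa_w(J,J')=\kappa(J,J')h_w(J')$ holds even when $\bar h_w(J)=0$, and likewise for $\tilde w$. It gives
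\begin{align*}
\bar h_w(J)\sum_{J'}|\kappa_w(J,J')-\kappa_{\tilde w}(J,J')|
&\leq\sum_{J'}\kappa(J,J')|h_w(J')-h_{\tilde w}(J')|+|\bar h_w(J)-\bar h_{\tilde w}(J)|\\
&\leq2\sum_{J'}|h_w(J')-h_{\tilde w}(J')| .
\end{align*}
By~\eqref{eq:domination}, $Q_w(J_k=J)\leq|J|\bar h_w(J)$. Summing over $k$ proves~\eqref{eq:stable}.
\end{proof}

\section{Proof of Proposition~\ref{pro:online}}\label{sec:proofonline}

\begin{proof}
Let $q=\sum_{t\leq n}|A_t|^2$, and let $o=[0,1]$ be the root cell. We interpolate the charges linearly between consecutive dates. Equations~\eqref{eq:Phi} and~\eqref{eq:w} then define $\Phi_s$ and $w_s$ for all real $s\in[0,n]$. A dot denotes the derivative with respect to $s$, taken away from the integers.

\emph{Two derivative formulas.} Differentiating~\eqref{eq:Phi} and iterating, we get
\begin{equation}\label{eq:dPhi}
w(v)\dot\Phi(v)=\sum_{u\subset v}w(u)\dot\ell(u),
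\end{equation}
where $u$ ranges over cells. Each $\Phi(v)$ is thus nondecreasing. If $\mathcal D_i$ is the set of cells of depth $i$, we also have
\begin{equation}\label{eq:level}
\sum_{v\in\mathcal D_i}w(v)\dot\Phi(v)\leq\dot\Phi(o).
\end{equation}

Let $\hat v$ be the parent of a cell $v\in\mathcal D_{i+1}$. By~\eqref{eq:w},
$$\frac d{ds}\ln\frac{w(v)}{w(\hat v)}=\eta_i\Big(\dot\Phi(v)-\sum_{u:\hat u=\hat v}\frac{w(u)}{w(\hat v)}\dot\Phi(u)\Big).$$
The density of $w$ at a non-dyadic point is the product of the factors $2w(v)/w(\hat v)$ over the cells $v\neq o$ containing it, and all but finitely many factors equal $1$. For a bounded Borel function $f$, put $\bar f(v)=w(v)^{-1}\int_vf\,dw$. The derivative of $\int f\,dw$ is then $\sum_{v\neq o}w(v)\bar f(v)\frac d{ds}\ln(w(v)/w(\hat v))$. Grouping the two halves of each cell, we obtain
\begin{equation}\label{eq:df}
\frac d{ds}\int f\,dw=\sum_{i\geq0}\eta_i\sum_{v\in\mathcal D_{i+1}}w(v)\dot\Phi(v)\big(\bar f(v)-\bar f(\hat v)\big).
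\end{equation}

\emph{The cost of the crossings.} Consider a step $t$ with $2^{-d-1}<|A_t|\leq2^{-d}$. At most three cells are charged. Their union is an interval $B\supset A_t$, with $|B|\leq6|A_t|$. During this step, \eqref{eq:dPhi} gives
$$\dot\Phi(o)=\lambda_{t-1}(A_t)\,w(B)\leq6\cdot2^{-d}\,w(B),$$
and $\dot\Phi(v)=0$ for the cells of depth larger than $d$. We apply~\eqref{eq:df} to $f=\indic_B$ and use~\eqref{eq:level}:
$$|\dot w(B)|\leq\dot\Phi(o)\sum_{i<d}\eta_i\leq6d^32^{-d}\,w(B)\leq24\,w(B).$$
Hence $w_s(B)\leq e^{24}w_{t-1}(B)$ for $s\in[t-1,t]$. By~\eqref{eq:product},
$$\Phi_t(o)-\Phi_{t-1}(o)\leq e^{24}\lambda_{t-1}(B)\,w_{t-1}(B)\leq C|A_t|^2 .$$
Therefore $\Phi_n(o)\leq Cq$.

Let $\Lambda$ be the largest sum of the charges, at date $n$, along a branch of the tree of cells. The logarithmic term of~\eqref{eq:Phi} lies between $\max_j\Phi(v_j)-\ln(2)/\eta_i$ and $\max_j\Phi(v_j)$. By induction on the depth,
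\begin{equation}\label{eq:Lambda}
\max_v\Phi_n(v)\leq\Lambda\leq\Phi_n(o)+\ln(2)\sum_{i\geq0}\frac1{\eta_i}\leq C(1+q).
\end{equation}
For $y\in[0,1]$, choose a branch whose cells all contain $y$. Each step with $y\in A_t$ and $|A_t|>0$ adds $\lambda_{t-1}(A_t)$ to a cell of this branch. The first sum in~\eqref{eq:online} is therefore at most $\Lambda$. It is zero for $y\notin[0,1]$.

\emph{The cost of moving the thresholds.} Fix integers $0\leq t_1<t_2\leq n$, and put $\Delta=\max_v(\Phi_{t_2}(v)-\Phi_{t_1}(v))$. Let $J$ be a window of generation $k$, and let $m(s)=\int f_J\,dw_s$. The total variation of $s\mapsto h_{w_s}(J)$ on $[t_1,t_2]$ is at most
$$T(J)=\int_{t_1}^{t_2}|\dot m(s)|\,\indic_{\{m(s)\leq3\}}\,ds .$$
We use~\eqref{eq:df} with $f=f_J$, and we bound the contribution of the index $i$ to $T(J)$ in two ways.

First, $f_J$ is $4^{k+1}$-Lipschitz, so that $|\bar f(v)-\bar f(\hat v)|\leq4^{k+1}2^{-i}$. By~\eqref{eq:level}, the contribution is at most $4\eta_i2^{2k-i}\Delta$.

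Second, when $m(s)\leq3$, both $w(v)\bar f(v)$ and $w(v)\bar f(\hat v)$ belong to $[0,3]$. They vanish unless $\hat v$ meets the interior of $J$, which happens for at most $2(2^{i-k}+2)\leq6\cdot2^{(i-k)^+}$ cells $v\in\mathcal D_{i+1}$. For each of these cells, the integral of $\dot\Phi(v)$ is at most $\Delta$. The contribution is thus at most $18\eta_i2^{(i-k)^+}\Delta$.

Using the second bound for $i\leq3k/2$ and the first for $i>3k/2$, we get
$$T(J)\leq C(k+1)^32^{k/2}\Delta .$$
We now apply~\eqref{eq:stable} to $w_{t-1}$ and $w_t$, and we sum over $t$. At most three windows of each generation contain $y$, and each has three children. Hence
$$\sum_{t=t_1+1}^{t_2}|G_t(y)-G_{t-1}(y)|\leq C\Delta\sum_{k\geq0}(k+2)^32^{-k/2}\leq C\Delta .$$
For $[t_1,t_2]=[0,n]$, we have $\Delta\leq C(1+q)$ by~\eqref{eq:Lambda}, which completes the proof of~\eqref{eq:online}. For $[t_1,t_2]=[t-1,t]$, equation~\eqref{eq:dPhi} gives $\Delta\leq\lambda_{t-1}(A_t)\leq6|A_t|$, which proves the first assertion.
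\end{proof}

\section{Proof of Theorem~\ref{th:ratio}}\label{sec:proofratio}

\begin{proof}
By the Cauchy--Schwarz inequality, $R\leq S\big(1+(\sum_t\delta_t^2)^{1/2}\big)$. A second application of this inequality, together with~\eqref{eq:pinsker} and $\delta_n=0$, gives
$$\E R\leq\sqrt V\Big(1+\Big(2\ln(2)\sum_{t=1}^{n-1}I_t\Big)^{1/2}\Big).$$
Inequality~\eqref{eq:info} follows from~\eqref{eq:Lp} with $p=1$. If $\delta_t\leq\varepsilon$ for all $t$, then $R\leq(1+\varepsilon\sqrt n)S$, and~\eqref{eq:VR} follows from~\eqref{eq:Lp} with $p=2$.
\end{proof}

\section{Proof of Theorem~\ref{th:hurst}}\label{sec:proofhurst}

\begin{proof}
(i) Suppose that $\delta(s,1)=0$ almost surely for every $s<1$. We apply~\eqref{eq:tail}, with $x=0$ and $b=a/N$, to the process sampled on each partition. The term $\proba(R>b)$ tends to zero. By continuity, the sampled maximum tends to $\sup_t|X_t-X_0|$. Thus $\proba(\sup_t|X_t-X_0|>a)\leq C/N$ for all $a,N>0$. The process is then constant, contrary to the assumption. The assertion on $I(s,1)$ follows from~\eqref{eq:pinsker}.

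(ii) Let $C_0$ be the constant in~\eqref{eq:VR}. We choose an integer $k\geq2$ such that $2C_0k^{1-2H}<1$, and we put $\varepsilon_H=k^{-1/2}$. Suppose that $\delta(s,t)\leq\varepsilon_H$ almost surely for all $s<t$. By~\eqref{eq:VR}, the mean square increment of $X$ over any interval is at most $2C_0$ times the sum of its mean square increments over $k$ equal subintervals. Iterating $j$ times, we obtain, for every $t\in(0,1]$,
$$\E[(X_t-X_0)^2]\leq(2C_0)^jk^jK(tk^{-j})^{2H}\leq K\left(2C_0k^{1-2H}\right)^j .$$
The right-hand side tends to zero as $j\to\infty$, which is again a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{pro:azuma}}\label{sec:proofazuma}

\begin{proof}
By~\eqref{eq:BDG} and monotone convergence, $\E[\sup_{t\geq s}|X_t-X_s|^2]\leq C\sum_{t>s}\E[r_t^2]$. This proves the first assertion.

Suppose now that $|r_t|\leq1$. Fix $s\geq0$ and $m\geq1$, and put $Z=m^{-1/2}\max_{u\leq m}|X_{s+u}-X_s|$. We apply~\eqref{eq:BDG} to $X_s,\dots,X_{s+m}$, conditionally on an arbitrary event of $\F_s$ of positive probability. This gives $\E[Z^p|\F_s]\leq(Cp)^p$ for all integers $p\geq1$. Hence $\E[e^{cZ}|\F_s]\leq e$ for an absolute constant $c\in(0,1]$.

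For $m\leq n$, we cover the first $n$ steps by $\lceil n/m\rceil\leq2n/m$ blocks of length $m$. Successive conditioning and Markov's inequality yield
$$\proba\Big(\max_{t\leq n}|X_t-X_0|\geq x\Big)\leq\exp\Big(\frac{2n}m-\frac{cx}{\sqrt m}\Big).$$
If $4\sqrt n/c\leq x\leq n$, we take $m=\lceil(4n/(cx))^2\rceil$. Then $m\leq n$ and $m\leq2(4n/(cx))^2$, so that the exponent is at most $-(\sqrt2-1)c^2x^2/(8n)$. For smaller $x$, the claimed bound exceeds $1$ when $C$ is large enough. For $x>n$, the probability is zero.
\end{proof}

\end{document}
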